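\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{defi}{Definition}
\newcommand{\dfn}{\triangleq}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\JEG}{J_{\mathrm{EG}}}
\newcommand{\JSQ}{J_{\mathrm{SQ}}}
\newcommand{\Terr}{\mathcal{T}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Double-Opportunity Estimation Without Information Sharing:
When Altruism Pays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents that share their measurements, and are judged by the best of their
estimates, gain by moving those estimates apart. We ask whether such
altruism still pays when each agent sees only its own noisy measurement
of the parameter. The question is studied in the diffuse-prior limit,
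over all measurable local estimators. For independent isotropic Gaussian
errors the answer depends on the dimension. In dimension two or higher it
is optimal for each agent to report its own measurement, for every number
of agents and every nondecreasing loss. In dimension one, with equal
variances, periodic nonlinear estimators do strictly better, both in mean
squared error and in miss probability, and staggered quantizers exactly
minimize the probability of missing a sufficiently small target. For two
agents with quadratic loss, Gaussian error covariance $R$, and
cross-covariance $\rho R$, $0\le\rho<1$, the answer is governed by the
stable rank of $R$. Its critical value is
$\frac{2}{\pi}\frac{1+\rho}{1-\rho}$, up to an absolute additive constant.
\end{abstract}

\section{Introduction}
In many missions a team succeeds as soon as one of its members succeeds.
Stein and Oshman~\cite{SO} studied the estimation problem that arises when
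two such members have the same information. They showed that the agents
should act altruistically, giving up individual accuracy to reduce the
smaller of their two squared errors. In the Gaussian case the optimal
estimates lie on opposite sides of the conditional mean, along the leading
eigenvector of the conditional covariance. The gain is $2\lambda_1/\pi$,
where $\lambda_1$ is the leading eigenvalue. This paper asks what remains
of the gain when the information is not shared.

Consider several rescue aircraft, each of which drops a raft near a
survivor at sea. Only the nearest raft matters. The crews may agree on a
plan before takeoff, but each obtains its own position fix and cannot
transmit it. Their errors already spread the rafts, and if the errors are
independent, then fixed aiming offsets are useless. The crews can, however,
do more than apply offsets. They can divide the map into interleaved grids,
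and let each aircraft aim at the point of its own grid that is closest to
its fix. Each drop becomes less accurate, but no two rafts cover the same
water. We shall see that, for Gaussian errors, this trade can be profitable
along a river, whereas on the open sea neither this plan nor any other
improves on aiming at one's own fix.

Our contributions, all of which concern the diffuse-prior limit, are as
follows.
\begin{enumerate}
\item For independent isotropic Gaussian errors in dimension $n\ge2$, we
prove that the egoistic estimators are globally optimal for any number of
agents and any nondecreasing loss. For independent errors with density
proportional to $\exp(-\norm{e}^p)$, this holds if and only if $n\ge p$.
\item For $k\ge2$ independent standard Gaussian errors in dimension one,
we prove that altruism pays, both for the quadratic loss and for the
probability of missing by more than any given $r>0$. When $kr\le1/100$ we
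solve the latter problem exactly.
\item For two agents with quadratic loss, Gaussian error covariance $R$,
and cross-covariance $\rho R$, we locate the transition between egoism and
altruism within an interval of length $8$ in the stable rank of $R$,
uniformly in the dimension and in $\rho\in[0,1)$.
\end{enumerate}

Section~\ref{sec:form} formulates the problem and relates it to earlier
work. Section~\ref{sec:ind} derives the critical dimension.
Section~\ref{sec:gauss} treats scalar and correlated Gaussian measurements,
and Section~\ref{sec:concl} concludes. Two longer proofs are given in the
Appendices.

\section{Problem Formulation}\label{sec:form}
Let $\theta\sim\mathcal N(0,\tau^2I_n)$, with density $\pi_\tau$. There are
$k\ge2$ agents, and agent $i$ observes only
\begin{equation}
Z_i=\theta+e_i .
\end{equation}
The errors $e=(e_1,\dots,e_k)$ are independent of $\theta$, have finite
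first moments, and have a law that does not depend on $\tau$. Agent $i$
reports $\delta_i(Z_i)$, where $\delta_i:\R^n\to\R^n$ is any Borel map.
The miss distance and the cost of the team are
\begin{equation}
D\dfn\min_{i}\norm{\delta_i(Z_i)-\theta},\qquad
J_\tau(\delta)\dfn\E L(D).
\end{equation}
A \emph{loss} is a nondecreasing, left-continuous function
$L:[0,\infty)\to[0,\infty)$ with $L(0)=0$. The main examples are the
quadratic loss $L(d)=d^2$ of~\cite{SO} and the miss loss
$L(d)=\mathbf 1\{d>r\}$ of radius $r>0$.

The \emph{egoistic} estimators are $\delta_i(z)=z$. For centered Gaussian
errors they are the limits, as $\tau\to\infty$, of the individual minimum
mean squared error (MMSE) estimators. Their cost, and the optimal cost in
the diffuse-prior limit, are
\begin{equation}
\JEG\dfn\E L\bigl(\min_i\norm{e_i}\bigr),\qquad
J^*\dfn\liminf_{\tau\to\infty}\,\inf_\delta J_\tau(\delta)\le\JEG .
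\end{equation}
Notice that the competing estimators may depend on $\tau$.

\begin{defi}
We say that \emph{egoism is optimal} if $J^*=\JEG$, and that
\emph{altruism pays} if $J^*<\JEG$.
\end{defi}

\begin{remark}\label{rem:per}
Call a team \emph{periodic} if $\delta_i(z+y)=\delta_i(z)+y$ for all $i$
and all $y$ in some full-rank lattice, and $\delta_i(z)-z$ is bounded. For
the periodic teams used below, the conditional cost given $\theta$ is
bounded and periodic. Hence $J_\tau$ converges to its average over a
period, and this average is an upper bound on $J^*$.
\end{remark}

\begin{remark}
The worst-case risk over $\theta$ of any team is at least $J^*$, even if
the agents share a random seed (condition on the seed). Thus, whenever
egoism is optimal, it is also minimax.
\end{remark}

This is a static team problem~\cite{Radner} with a nonconvex cost, so
person-by-person optimality does not imply global optimality. The closest
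work is that of Zlatanov \emph{et al.}~\cite{ZGSR}, who use $k$ individual
MMSE estimators as a benchmark for list estimation. They observe that this
benchmark can be suboptimal, prove a lower bound of order $k^{-2/n}$ for
arbitrary local estimators, and leave open the optimal estimators and the
exact cost. For standard Gaussian errors in the plane their bound gives
$J^*\ge1/k$ under quadratic loss; Theorem~\ref{thm:dim} shows that
$J^*=2/k$. Merhav~\cite{Merhav} gives bounds for lists computed from one
common observation.

Deliberate offsets are classical in the theory of firing, where they are
known as artificial dispersion and are used against an error common to all
shots~\cite{Kolm,Wash}. The offsets there form a fixed pattern. Here each
may be an arbitrary function of a private measurement. Staggered quantizers
are familiar from multiple description coding~\cite{Vaish}, and the
advantage of quantizing over linear strategies in a (dynamic) Gaussian team
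goes back to Witsenhausen~\cite{Wits}.

\section{Independent Measurements}\label{sec:ind}
\subsection{Preliminary Calculations}
Under a diffuse prior, a single measurement says almost nothing about the
errors. The first lemma makes this precise. It does not require
independent errors.

\begin{lemma}\label{lem:dec}
Let $G(h,e)$ be a Borel function with $|G(h,e)|\le B(e)$ and
$\E[B(e)(1+\norm{e_i})]<\infty$. If $\E G(h,e)\ge\gamma$ for every fixed
$h\in\R^n$, then, for every Borel map $h(\cdot)$,
\[
\E G(h(Z_i),e)\ge\gamma-\tau^{-1}\E[B(e)\norm{e_i}].
\]
\end{lemma}
\begin{proof}
Given $e$, the density of $Z_i$ is $\pi_\tau(\cdot-e_i)$, whose $L^1$
distance from $\pi_\tau$ is at most $\norm{e_i}/\tau$. Replacing it by
$\pi_\tau$ changes the expectation by at most
$\tau^{-1}\E[B(e)\norm{e_i}]$, and makes $Z_i$ independent of $e$.
\end{proof}

Let $v_r$ be the volume of a ball of radius $r$ in $\R^n$. For the rest of
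this section the errors are independent and \emph{radial}: the density of
$e_i$ is $f_i(x)=\psi_i(v_{\norm x})$, where $\psi_i$ is positive and
nonincreasing on $(0,\infty)$. Define
\begin{equation}
S_i(t)\dfn\int_t^\infty\psi_i(x)\,dx,\qquad\text{so that}\quad
\Pr(\norm{e_i}>r)=S_i(v_r).
\end{equation}
The function $S_i$ is convex and decreasing. Since centered balls are the
most probable sets of a given volume, $e_i$ avoids any set of volume $t$
with probability at least $S_i(t)$.

\begin{lemma}\label{lem:cov}
Fix $r\ge0$ and $M>0$, and let $C_i(\theta)$ be the volume of
\[
A_i(\theta)\dfn\{x:\norm x\le M,\ \norm{\delta_i(\theta+x)-\theta}\le r\}.
\]
There is a constant $K_M$, independent of $\delta$ and $\tau$, such that
\begin{gather}
\E C_i(\theta)\le v_r+K_M/\tau,\label{eq:vol}\\
\Pr(D>r)\ge\E\prod_iS_i(C_i(\theta))-\sum_i\Pr(\norm{e_i}>M).\label{eq:prod}
\end{gather}
\end{lemma}
\begin{proof}
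Let $G(h,e)=-\mathbf 1\{\norm{e_i}\le M,\ \norm{e_i+h}\le r\}/f_i(e_i)$.
This function is bounded, and $\E G(h,e)\ge-v_r$ for fixed $h$. For
$h(z)=\delta_i(z)-z$, the conditional mean of $G(h(Z_i),e)$ given $\theta$
is $-C_i(\theta)$. Lemma~\ref{lem:dec} gives~\eqref{eq:vol}.

Given $\theta$, the event that $e_i\notin A_i(\theta)$ for all $i$ has
probability at least $\prod_iS_i(C_i(\theta))$. On this event either $D>r$,
or $\norm{e_i}>M$ for some $i$. This gives~\eqref{eq:prod}.
\end{proof}

Inequality~\eqref{eq:vol} is a version of the volume identity for
confidence sets used by Pratt~\cite{Pratt}. It says that an agent can move
coverage from one value of $\theta$ to another, but cannot increase its
average.

\subsection{The Critical Dimension}
\begin{theorem}\label{thm:dim}
Let the errors be independent and radial, and let $k\ge2$.
\begin{enumerate}
\item[(a)] If every $\psi_i$ is log-convex, then egoism is optimal for every
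loss. In particular, this holds when $n\ge2$ and
$e_i\sim\mathcal N(0,\sigma_i^2I_n)$, with arbitrary $\sigma_i>0$.
\item[(b)] If all errors have density proportional to $\exp(-\norm x^p)$,
$p>0$, then egoism is optimal for every loss if and only if $n\ge p$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) By H\"older's inequality, $S_i(t)=\int_0^\infty\psi_i(t+x)\,dx$ is
log-convex. Two applications of Jensen's inequality, followed
by~\eqref{eq:vol}, give
\[
\E\prod_iS_i(C_i)\ge\exp\sum_i\E\log S_i(C_i)
\ge\prod_iS_i(\E C_i)\ge\prod_iS_i(v_r+K_M/\tau).
\]
Substitute this in~\eqref{eq:prod}, let $\tau\to\infty$, and then let
$M\to\infty$. For every $r\ge0$ we obtain
\[
\liminf_{\tau\to\infty}\,\inf_\delta\Pr(D>r)\ge\prod_iS_i(v_r)
=\Pr\bigl(\min_i\norm{e_i}>r\bigr).
\]
Every loss has the form $L(d)=\int\mathbf 1\{d>r\}\,\nu(dr)$ for a measure
$\nu$ on $[0,\infty)$. Hence
$\inf_\delta J_\tau\ge\int\inf_\delta\Pr(D>r)\,\nu(dr)$, and Fatou's lemma
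yields $J^*\ge\JEG$. For a Gaussian error, $\log\psi_i(t)$ is a constant
minus a positive multiple of $t^{2/n}$, which is convex when $n\ge2$.

(b) Now the power is $t^{p/n}$, so (a) applies if $n\ge p$. Suppose that
$p>n$, and take the miss loss with $r\to0$. Let agent $i$ round $Z_i$ to
the nearest point of the grid $2kr\mathbb Z^n+(2ri,0,\dots,0)$. The open
balls of radius $r$ around the points of these $k$ grids are disjoint, and
occupy a fraction $kv_r/(2kr)^n$ of a period. If $\theta$ lies in such a
ball, the agent that owns its center reports that center with probability
$(2kr)^nf_0(1-O(r^p))$, where $f_0$ is the error density at the origin. The
average probability that $D\le r$ is therefore $kv_rf_0(1-O(r^p))$. For the
egoistic team this probability is at most
\[
1-(1-v_rf_0)^k=kv_rf_0-\tbinom k2(v_rf_0)^2+O(v_r^3).
\]
Since $r^p=o(v_r)$, altruism pays for all small $r$.
\end{proof}

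\begin{remark}\label{rem:two}
Neither of the two devices of~\cite{SO} helps under independent radial
errors, in any dimension. With constant offsets, $C_i\le v_r$ everywhere,
and \eqref{eq:prod} excludes a gain. In a hierarchical team, where all
agents but one are egoistic, the egoistic agents have $C_j=v_r$ for
$M\ge r$, and the convexity of the one remaining $S_i$ excludes a gain. Any
improvement thus needs at least two altruists, and offsets that depend on
the measurements.
\end{remark}

\section{The Gaussian Case}\label{sec:gauss}
Let $\phi$ and $Q$ be the standard Gaussian density and upper tail
function, and put $\kappa\dfn\sqrt{2/\pi}$. We use the standard bounds
$r\phi(r)/(1+r^2)<Q(r)<\phi(r)/r$ for $r>0$, and the inequality
\begin{equation}\label{eq:submult}
2Q(x+y)\le2Q(x)\cdot2Q(y),\qquad x,y\ge0,
\end{equation}
which holds because $2Q$ is log-concave and $2Q(0)=1$.

\subsection{A Scalar Parameter}
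\begin{theorem}\label{thm:scalar}
Let $n=1$, $k\ge2$, and let the errors be independent $\mathcal N(0,1)$.
Then altruism pays for the quadratic loss, and for the miss loss of every
radius $r>0$.
\end{theorem}
\begin{proof}
Fix $\omega>0$ and let $g_i(y)=\sin(\omega y+2\pi i/k)$. For
$0<\epsilon<\min(1,1/\omega)$, let $\delta_i$ be the inverse of the
increasing map $y\mapsto y+\epsilon g_i(y)$. This team is periodic. Given
$\theta$, agent $i$ misses by more than $r$ with probability
\begin{align*}
&Q(r+\epsilon g_i(\theta+r))+Q(r-\epsilon g_i(\theta-r))\\
&\qquad=2Q(r)-\epsilon\phi(r)d_i
+\tfrac12\epsilon^2r\phi(r)\,[g_i(\theta+r)^2+g_i(\theta-r)^2]
+O(\epsilon^3e^{-r^2/4}),
\end{align*}
uniformly in $\theta$ and $r$, where
$d_i=2\sin(\omega r)\cos(\omega\theta+2\pi i/k)$. We have $\sum_id_i=0$, and
so $\sum_{i<j}d_id_j=-\frac12\sum_id_i^2$. Over a period, $g_i^2$ averages
to $\frac12$ and $d_i^2$ to $2\sin^2\omega r$. Multiplying over $i$ and
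averaging, we find that the miss probability of the team is
\begin{equation}\label{eq:second}
(2Q(r))^k+k\epsilon^2(2Q(r))^{k-2}\phi(r)^2\,[m(r)-\sin^2\omega r]
+O(\epsilon^3e^{-r^2/4}),
\end{equation}
where $m(r)\dfn rQ(r)/\phi(r)<1$. For the miss loss, take $\omega=\pi/(2r)$
and $\epsilon$ small.

For the quadratic loss, integrate~\eqref{eq:second} against $2r\,dr$. Let
$\langle\cdot\rangle_k$ denote the mean under the density on $(0,\infty)$
proportional to $r\phi^2Q^{k-2}$. It suffices to find $\omega$ with
$\langle\sin^2\omega r\rangle_k>\langle m\rangle_k$. Let
$I_k=\int_0^\infty r\phi^2Q^{k-2}\,dr$. Integration by parts gives
\[
\int_0^\infty r^2\phi Q^{k-1}dr=\frac{2^{-k}}k-(k-1)I_k,\qquad
I_2=\frac1{4\pi},\qquad I_3=\frac{1-1/\sqrt3}{8\pi}.
\]
Therefore
\[
\langle m\rangle_2=\frac\pi2-1<0.58,\qquad
\langle m\rangle_3=\frac{\pi}{3-\sqrt3}-2<0.48 .
\]
The function $m$ is increasing, since $m'=[(1+r^2)Q-r\phi]/\phi$, and $Q$ is
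decreasing. Hence $\langle m\rangle_k\le\langle m\rangle_3$ for $k\ge3$. By
the Riemann--Lebesgue lemma $\langle\sin^2\omega r\rangle_k\to\frac12$ as
$\omega\to\infty$, which settles $k\ge3$. For $k=2$,
\[
\langle\sin^2\omega r\rangle_2=\omega\int_0^\infty e^{-r^2}\sin(2\omega r)\,dr
=\omega e^{-\omega^2}\int_0^\omega e^{t^2}dt .
\]
At $\omega=\sqrt2$, the power series of the last integral shows that this
exceeds $2e^{-2}(1+\frac23+\frac25+\frac4{21})>0.6$.
\end{proof}

The perturbation in this proof makes each agent favor its own periodic
family of points. The extreme form of this behavior is the team of
\emph{staggered quantizers}, in which agent $i$ rounds $Z_i$ to the nearest
point of $2kr\mathbb Z+2ri$.

\begin{theorem}\label{thm:sq}
Let $n=1$, $k\ge2$, let the errors be independent $\mathcal N(0,1)$, and
take the miss loss of radius $r$. The limiting cost of the staggered
quantizers is
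\[
\JSQ=\frac1r\int_{-r}^{r}Q(kr+t)\,dt,
\]
and, for all $k$ and $r$,
\begin{equation}\label{eq:bracket}
2Q(kr)\le J^*\le\JSQ\le2Q(kr)+r^2/12 .
\end{equation}
If $kr\le1/100$, then the staggered quantizers are exactly optimal:
$J^*=\JSQ$.
\end{theorem}
\begin{proof}
Almost every $\theta$ is within $r$ of exactly one point of the $k$ grids.
If its offset from that point is $t$, the owner of the point misses with
probability $Q(kr+t)+Q(kr-t)$, and all other agents miss surely. Averaging
over $t\in[-r,r]$ gives $\JSQ$. The last inequality in~\eqref{eq:bracket}
follows from $Q''\le\phi(1)<1/4$.

Here $S_i(t)=S(t)=2Q(t/2)$ and $v_r=2r$. By~\eqref{eq:submult} and the
convexity of $S$,
\[
\E\prod_iS(C_i)\ge\E S\Bigl(\sum_iC_i\Bigr)\ge S\Bigl(\sum_i\E C_i\Bigr).
\]
Lemma~\ref{lem:cov} now gives $J^*\ge S(2kr)=2Q(kr)$. Exact optimality is
proved in Appendix~\ref{app:sq}.
\end{proof}

\begin{remark}
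The lower bound $2Q(kr)$ is the miss probability of $k$ agents that share a
single measurement and space their estimates $2r$ apart around it. For this
loss on the line, one shared measurement is therefore at least as useful as
$k$ independent private ones.
\end{remark}

\subsection{Correlated Measurements}
We return to the two agents and the quadratic loss of~\cite{SO}. Let
$e_1,e_2$ be jointly Gaussian and centered, with
\begin{equation}\label{eq:corr}
\E e_1e_1^T=\E e_2e_2^T=R\succ0,\qquad \E e_1e_2^T=\rho R,\qquad0\le\rho<1.
\end{equation}
The endpoint $\rho=1$ would give $Z_1=Z_2$, which is the information-sharing
case. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $R$, and
define
\begin{equation}
s\dfn\frac{\sum_j\lambda_j^2}{\lambda_1^2},\qquad
\Gamma\dfn\frac2\pi\,\frac{1+\rho}{1-\rho}.
\end{equation}
The number $s\in[1,n]$ is the stable rank of $R$.

\begin{theorem}\label{thm:corr}
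Consider two agents with quadratic loss and errors as in~\eqref{eq:corr}.
\begin{enumerate}
\item[(a)] If $s\ge\min(\pi\Gamma,\Gamma+6)$, then egoism is optimal, and
\[
J^*=\tr R-\kappa\sqrt{1-\rho^2}\;\E\norm{Rg},\qquad g\sim\mathcal N(0,I_n).
\]
\item[(b)] If $s<\Gamma-2$, then altruism pays. Opposite constant offsets
along a leading eigenvector of $R$ suffice.
\item[(c)] There is an absolute constant $\epsilon_0>0$ such that altruism
pays whenever $\rho=0$ and $s<1+\epsilon_0$.
\end{enumerate}
\end{theorem}

\begin{remark}
For $\rho=0$ we have $\pi\Gamma=2$. With independent measurements, altruism
can therefore pay only if $\lambda_1^2>\lambda_2^2+\dots+\lambda_n^2$.
Ill-conditioning enlarges the relative gain in~\cite{SO}; here it is
necessary for there to be a gain at all.
\end{remark}

\begin{proof}
Rotate and rescale so that $R$ is diagonal and $\lambda_1=1$. Put
$u=(1+\rho)/2$ and $\bar u=(1-\rho)/2$, so that $\Gamma=\kappa^2u/\bar u$.
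The vectors
\[
U\dfn\tfrac12(e_1+e_2)\sim\mathcal N(0,uR),\qquad
V\dfn\tfrac12(e_1-e_2)=\sqrt{\bar u}\,R^{1/2}g
\]
are independent, and $g$ is standard Gaussian. Let $N\dfn\norm{Rg}$ and
$T\dfn\norm{e_1}^2-\norm{e_2}^2=4U^TV$. Given $g$, the variable $T$ is
$\mathcal N(0,16u\bar uN^2)$. Hence
$\JEG=\tr R-\frac12\E|T|=\tr R-2\kappa\sqrt{u\bar u}\,\E N$, which is the
value stated in (a).

(a) Write $a\wedge b=\min(a,b)$ and
$\Delta_i(h)\dfn4e_i^Th+2\norm h^2$. The key estimate is the following
proposition, proved in Appendix~\ref{app:corr}.
\begin{prop}\label{prop:key}
If $s\ge\pi\Gamma$ or $s\ge\Gamma+6$, then
$\E|T+\Delta_1(h)|\le\E|T|+2\norm h^2$ for every $h\in\R^n$.
\end{prop}
Since $\norm{e_i+h}^2=\norm{e_i}^2+\frac12\Delta_i(h)$ and the minimum is
concave, all $h_1,h_2\in\R^n$ satisfy
\begin{equation}\label{eq:split}
\norm{e_1+h_1}^2\wedge\norm{e_2+h_2}^2\ge\tfrac12G_1(h_1,e)+\tfrac12G_2(h_2,e),
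\end{equation}
where $G_1(h,e)\dfn(\norm{e_1}^2+\Delta_1(h))\wedge\norm{e_2}^2$, and $G_2$
is defined symmetrically. Each term on the right involves the offset of one
agent only. For fixed $h$, Proposition~\ref{prop:key} gives
\[
\E G_1(h,e)=\tr R+\norm h^2-\tfrac12\E|T+\Delta_1(h)|\ge\JEG,
\]
and the same holds for $G_2$ by symmetry. Moreover,
$-\norm{e_1}^2\le G_1\le\norm{e_2}^2$. We may therefore take
$h_i=\delta_i(Z_i)-Z_i$ in~\eqref{eq:split} and apply Lemma~\ref{lem:dec} to
each term. The result is $J_\tau(\delta)\ge\JEG-O(1/\tau)$, uniformly in
$\delta$.

(b) Add $t$ to the first coordinate of $Z_1$, and subtract $t$ from that of
$Z_2$. The errors become $U\pm V_t$, with $V_t=V+(t,0,\dots,0)^T$. The cost is
\[
\E\bigl(\norm U^2+\norm{V_t}^2-2|U^TV_t|\bigr)
=\tr R+t^2-2\kappa\sqrt{u\bar u}\,F(t/\sqrt{\bar u}),
\]
where $F(z)=\E[(g_1+z)^2+\sum_{j\ge2}\lambda_j^2g_j^2]^{1/2}$ is smooth and
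even. Gaussian integration by parts, followed by Jensen's inequality under
the weight $g_1^2$, yields
\[
F''(0)=\E[(g_1^2-1)N]=\E[g_1^2/N]\ge(\E[g_1^2N^2])^{-1/2}=(s+2)^{-1/2}.
\]
The coefficient of $t^2$ in the cost is thus
$1-\sqrt\Gamma F''(0)\le1-\sqrt{\Gamma/(s+2)}<0$.

(c) Fix a scalar periodic pair from Theorem~\ref{thm:scalar} whose limiting
quadratic cost is $J_1-\gamma_0$, where $J_1$ is the scalar egoistic cost
and $\gamma_0>0$. Use it in the first coordinate, and leave the other
coordinates unchanged. Let $B_i$ be the squared error of agent $i$ in those
other coordinates. The pair $(B_1,B_2)$ is independent of the first
coordinates, so, by the concavity of the minimum,
$J^*\le J_1-\gamma_0+\E B_1$. On the other hand,
\[
\JEG\ge J_1+\E(B_1\wedge B_2)=J_1+\E B_1-\tfrac12\E|B_1-B_2|
\ge J_1+\E B_1-\sqrt{s-1},
\]
because $B_1-B_2$ is centered with variance $4(s-1)$. Take
$\epsilon_0=\gamma_0^2$.
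\end{proof}

\subsection{Numerical Illustration}
Table~\ref{tab} evaluates the scalar miss probabilities of
Theorem~\ref{thm:sq}. These cases lie outside the range in which exact
optimality is proved, but the lower bound shows that staggering obtains
most of the possible gain.
\begin{table}[h]
\caption{Miss probabilities for $n=1$ and independent standard Gaussian
errors.}\label{tab}
\centering
\begin{tabular}{ccccc}
\hline\hline
$k$ & $r$ & Egoistic & Staggered & Lower bound\\ \hline
2 & 0.5 & 0.381 & 0.337 & 0.317\\
5 & 0.4 & 0.155 & 0.051 & 0.046\\
20 & 0.1 & 0.190 & 0.046 & 0.046\\
\hline\hline
\end{tabular}
\end{table}

To illustrate Theorem~\ref{thm:corr}, note that $1-\rho=4/(\pi\Gamma+2)$.
For large $s$, the transition therefore occurs when the private share
$1-\rho$ of the error variance is asymptotic to $4/(\pi s)$. For $s=100$,
egoism is optimal for all $\rho\le0.986$, and altruism pays for all
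$\rho\ge0.988$.

\section{Conclusions}\label{sec:concl}
With shared Gaussian information, altruism always pays. With private
measurements and a diffuse prior, it often gains nothing: for independent
isotropic Gaussian errors in two or more dimensions, no plan made in
advance improves on egoism. Two exceptions have been identified for a pair
of agents with quadratic loss. When the errors are highly correlated
relative to the stable rank, constant offsets of the kind used
in~\cite{SO} remain useful. When the errors are independent and nearly
one-dimensional, the agents gain by dividing the parameter line
periodically between them.

We have not determined the optimal scalar estimators for the quadratic
loss, the full range of $r$ in which staggered quantizers are optimal, or
the exact boundary inside the gap left by Theorem~\ref{thm:corr}. Nor do we
claim exact optimality for a prior of fixed finite variance.

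\appendices
\section{Proof of Exact Optimality in Theorem~\ref{thm:sq}}\label{app:sq}
The proof has three stages.
\begin{enumerate}
\item Lemma~\ref{lem:rent} bounds the hit probability of the team by a sum
of single-agent terms. In each term, the agent pays a charge $\alpha$
wherever its own hit probability is appreciable.
\item Lemma~\ref{lem:terr} shows that the benefit an agent draws from any
set of parameter values does not exceed the charge for that set.
\item We integrate over $\theta$.
\end{enumerate}

Let $c=kr\le1/100$ and $\phi_0=\phi(0)$, and define
\[
W(x)\dfn\int_{-r}^r\phi(x-t)\,dt,\quad w\dfn(W-W(c))_+,\quad
\alpha\dfn\frac1{2r}\int_\R w,\quad\eta\dfn\sqrt\alpha\,\phi(c+r).
\]
The function $w$ is even, nonincreasing in $|x|$, and supported on
$[-c,c]$. Also,
\begin{equation}\label{eq:H}
1-\JSQ=\frac1{2r}\int_{-c}^cW=\alpha+kW(c).
\end{equation}
For $|t|\le c+r\le0.015$, both $\phi(t)$ and $-\phi''(t)$ lie in
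$[0.999\phi_0,\phi_0]$. Hence, on $[-c,c]$,
\[
0.999\,r\phi_0(c^2-x^2)\le w(x)\le r\phi_0(c^2-x^2),\qquad
|W'(x)|\le2\phi_0c^2/k .
\]
It follows that $0.666\,\phi_0c^3\le\alpha<1$. In particular
$\sqrt\alpha\ge0.51c^{3/2}\ge5.1c^2$, and $\eta\ge5\phi_0c^2$. Using also
$r\le c/2$, we obtain the three facts needed below:
\begin{equation}\label{eq:facts}
w\text{ is }(\eta/k)\text{-Lipschitz},\qquad w(0)\le\eta r/5,\qquad
w(0)\le0.8\,\alpha .
\end{equation}

\begin{lemma}\label{lem:rent}
For all $p_1,\dots,p_k\in[0,1]$,
\[
1-\prod_i(1-p_i)\le\alpha+\sum_i\bigl[p_i-\min(\alpha,\sqrt\alpha\,p_i)\bigr].
\]
\end{lemma}
\begin{proof}
The function $\sum_ip_i-1+\prod_i(1-p_i)$ is nondecreasing in each $p_i$,
and the minima do not change when $p_i$ is replaced by
$p_i\wedge\sqrt\alpha$. We may thus assume that all $p_i\le\sqrt\alpha$. On
$[0,\sqrt\alpha]^k$ the right side minus the left side is affine in each
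variable, so it suffices to check the vertices. At a vertex with $j$
nonzero coordinates this difference is
\[
(1-\sqrt\alpha)^j-1+j(\sqrt\alpha-\alpha)+\alpha .
\]
This expression is convex in $j$ and vanishes at $j=1$ and $j=2$. It is
therefore nonnegative at every integer.
\end{proof}

\begin{lemma}\label{lem:terr}
Let $\Terr\subset\R$ be a Borel set of finite length $|\Terr|$, and let
$b(y)\dfn|[y-r,y+r]\setminus\Terr|$. Then
\[
\int_\R\sup_{y\in\R}\bigl(w(x-y)-\eta b(y)\bigr)_+\,dx\le\alpha|\Terr| .
\]
\end{lemma}
\begin{proof}
Call $[y-r,y+r]$ the window of $y$. By continuity in $y$ and monotone
convergence, it suffices to take the supremum over a finite set
$\mathcal Y$. By~\eqref{eq:facts}, points with $b(y)>r/5$ contribute nothing
and may be discarded. Split $\mathcal Y$ according to the connected
components of the union of its windows. The components are disjoint, so it
suffices to treat one component $I$ and to prove the bound
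$\alpha|\Terr\cap I|$. Denote the corresponding integral by $P$.

Let $y'$ attain $y_L\dfn\min_{\mathcal Y}(y+kb(y))$, and let $y''$ attain
$y_R\dfn\max_{\mathcal Y}(y-kb(y))$. Put $d=|y''-y'|$, $\beta=b(y')+b(y'')$
and $z=y_R-y_L$. Then $z\le d-k\beta$. By the Lipschitz bound and the
monotonicity of $w$, every $y\in\mathcal Y$ satisfies
\[
\bigl(w(x-y)-\eta b(y)\bigr)_+\le w\bigl(|x-y|+kb(y)\bigr)
\le w\bigl(\max(x-y_R,\ y_L-x,\ 0)\bigr).
\]
If $z\ge0$, integration gives
\[
P\le2r\alpha+zw(0)\le\alpha\bigl(2r+0.8(d-k\beta)\bigr).
\]
If $z<0$, then, because $w$ is nonincreasing on $[0,c]$,
\[
P\le2\int_{|z|/2}^\infty w\le\Bigl(1-\frac{|z|}{2c}\Bigr)_+2r\alpha
=\alpha(2r+z/k)_+\le\alpha(2r+d/k-\beta).
\]
Since $k\ge2$, in both cases
\begin{equation}\label{eq:P}
P\le\alpha(2r+0.8d-\beta).
\end{equation}

It remains to show that $|\Terr\cap I|\ge2r+0.8d-\beta$. This is clear if
$d=0$. Otherwise, join $y'$ and $y''$ by a chain $x_0<\dots<x_{l+1}$ in
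$\mathcal Y$ with consecutive gaps at most $2r$, and with $l$ as small as
possible. Minimality gives $x_{j+2}-x_j>2r$ for $0\le j<l$. Summing these
inequalities shows that $2rl\le2d$. The windows of the chain cover a
subinterval of $I$ of length $2r+d$. The part of that subinterval outside
$\Terr$ has length at most $\beta+lr/5\le\beta+d/5$, as required.
\end{proof}

We can now finish the proof. Fix a team and $M>0$, and let $p_i(\theta)$ be
the conditional probability that $|\delta_i(Z_i)-\theta|\le r$. For a given
$i$, let $\Terr=\{\theta\in[-M,M]:p_i(\theta)\ge\sqrt\alpha\}$. By Fubini's
theorem,
\begin{equation}\label{eq:fub}
\int_{-M}^M\bigl[p_i-\min(\alpha,\sqrt\alpha\,p_i)\bigr]d\theta
=\int_\R q(x)\,dx-\alpha|\Terr|,
\end{equation}
where, writing $y=\delta_i(x)$,
\[
q(x)\dfn\int_{[y-r,y+r]\cap[-M,M]}\phi(x-\theta)
\bigl(1-\sqrt\alpha\,\mathbf 1\{\theta\notin\Terr\}\bigr)\,d\theta .
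\]
The values $|x|>M$ contribute at most
$\int_{-M}^M\Pr(|t+e_i|>M)\,dt\le\E|e_i|\le1$ to $\int q$.

For $|x|\le M$, extend the integral defining $q$ to the whole window. If
$|x-y|>c$, then $q(x)\le W(c)$. If $|x-y|\le c$, then
$\phi(x-\theta)\ge\phi(c+r)$ on the window, and so
$q(x)\le W(x-y)-\eta b(y)$. In either case,
\[
q(x)\le W(c)+\bigl(w(x-y)-\eta b(y)\bigr)_+ .
\]
By Lemma~\ref{lem:terr}, the quantity~\eqref{eq:fub} is at most $2MW(c)+1$.
Conditional independence, Lemma~\ref{lem:rent} and~\eqref{eq:H} then give
\[
\int_{-M}^M\Pr(D\le r\mid\theta)\,d\theta\le2M(1-\JSQ)+k .
\]
Finally, $\pi_\tau(\theta)=\int_0^{\pi_\tau(0)}\mathbf 1\{\pi_\tau(\theta)>t\}\,dt$,
and each of these level sets is a centered interval. Therefore every team
satisfies $J_\tau(\delta)\ge\JSQ-k/(\tau\sqrt{2\pi})$, and $J^*=\JSQ$.
\hfill$\square$

\section{Proof of Proposition~\ref{prop:key}}\label{app:corr}
We keep the notation of the proof of Theorem~\ref{thm:corr}, so $R$ is
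diagonal, $\lambda_j\le1$, and $\sum_j\lambda_j^2=s$. Fix $h\ne0$, and write
$\Delta=\Delta_1(h)$ and $\mu=\E\Delta=2\norm h^2$. Since $e_1=U+V$,
\begin{equation}\label{eq:TD}
T+\Delta=4(U+h)^T(V+h)-\mu .
\end{equation}
We must show that $\E|T+\Delta|\le\E|T|+\mu$. Below, $\xi$ is a standard
Gaussian variable independent of $g$.

\subsection{The Case $s\ge\pi\Gamma$}
Here $s\ge2u/\bar u\ge2$. Put $\beta\dfn4u$.

\begin{lemma}\label{lem:Y}
The variable $T+\Delta$ has the law of $T+Y$, where $Y$ is independent of
$T$, $\E Y=\mu$, and $\E e^{-Y/\beta}\le1$.
\end{lemma}
\begin{proof}
Standardize $U_j$ and $V_j$, and rotate the resulting pair by $45^\circ$.
This expresses $4(U_j+h_j)(V_j+h_j)$ as $2\lambda_j\sqrt{u\bar u}$ times the
difference of two independent noncentral $\chi^2_1$ variables, which are
central when $h_j=0$. A noncentral $\chi^2_1$ variable has the law of a
central one plus an independent $\chi^2_{2K}$ variable, with $K$ Poisson.
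Summing over $j$ gives the representation $T+Y$, and comparing means gives
$\E Y=\mu$.

For independent $X\sim\mathcal N(x,a)$ and $X'\sim\mathcal N(x,a')$, and for
$z^2aa'<1$, Gaussian integration gives
\[
\E e^{zXX'}=(1-z^2aa')^{-1/2}
\exp\Bigl(x^2\,\frac{z+z^2(a+a')/2}{1-z^2aa'}\Bigr).
\]
Apply this with $z=-4t$, where $0<t<1/\beta$, and use $u+\bar u=1$:
\[
\log\E e^{-tY}=\log\frac{\E e^{-t(T+\Delta)}}{\E e^{-tT}}
=-2t\sum_jh_j^2\,
\frac{(1-4t\lambda_ju)(1-4t\lambda_j\bar u)}{1-16t^2\lambda_j^2u\bar u}\le0 .
\]
Let $t\uparrow1/\beta$ and apply Fatou's lemma.
\end{proof}

\begin{lemma}\label{lem:exp}
For all $x\ge0$, $\E(|T|\wedge x)\ge\beta(1-e^{-x/\beta})$.
\end{lemma}
\begin{proof}
We use a majorization argument of a kind that is standard for Gaussian
mixtures; see~\cite{ENT}. We have
$\E(|T|\wedge x)=\E\,\zeta(\sum_j\lambda_j^2g_j^2)$, where
$\zeta(z)=\E[(4\sqrt{u\bar uz}\,|\xi|)\wedge x]$ is concave. The weights
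$\lambda_j^2/s$ lie in $[0,\frac12]$ and sum to one. Their vector is
therefore a convex combination of vectors with two entries equal to
$\frac12$ and all others zero. By concavity,
\[
\E(|T|\wedge x)\ge\E\,\zeta\bigl(s(g_1^2+g_2^2)/2\bigr).
\]
The variable $\xi\sqrt{g_1^2+g_2^2}$ has characteristic function
$1/(1+t^2)$, so its absolute value is exponential with mean one. The right
side is thus $\E(X\wedge x)$, where $X$ is exponential with mean
$4\sqrt{u\bar us/2}\ge\beta$.
\end{proof}

Since $T$ is symmetric, every real $y$ satisfies
\begin{align*}
\E|T+y|-\E|T|&=|y|-\E(|T|\wedge|y|)\\
&\le|y|-\beta+\beta e^{-|y|/\beta}\le y-\beta+\beta e^{-y/\beta}.
\end{align*}
The first inequality is Lemma~\ref{lem:exp}. The second is an equality for
$y\ge0$, and follows from $x\le\sinh x$, $x\ge0$, for $y<0$. Substituting
$y=Y$ and using Lemma~\ref{lem:Y} gives $\E|T+\Delta|-\E|T|\le\mu$.

\subsection{The Case $s\ge\Gamma+6$}
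We first note that
\begin{equation}\label{eq:fold}
\E|\sigma\xi+x|\le\sqrt{\kappa^2\sigma^2+x^2}.
\end{equation}
It suffices to check this for $\sigma=1$ and $x\ge0$. The left side is then
$x+H(x)$, where $H(x)=\int_x^\infty2Q$ and $H(0)=\kappa$.
By~\eqref{eq:submult}, $H\le-\kappa H'$, and so
$H(x)\le\kappa e^{-x/\kappa}$. With $y=x/\kappa$, it remains to verify that
$(y+e^{-y})^2\le1+y^2$, which is again $y\le\sinh y$.

By~\eqref{eq:TD}, given $V$ the variable $T+\Delta$ is Gaussian with mean
$4V^Th+\mu$ and variance $16u(V+h)^TR(V+h)$. Define
\[
a\dfn4\kappa\sqrt{uV^TRV}=4\kappa\sqrt{u\bar u}\,N,\qquad A\dfn a+\mu,
\]
so that $\E A=\E|T|+\mu$. Apply~\eqref{eq:fold}, and then the tangent bound
$\sqrt z\le A+(z-A^2)/(2A)$. The terms linear in $V$ have zero expectation,
because $A$ is even in $V$. We are left with
\begin{equation}\label{eq:rest}
\E|T+\Delta|-\E|T|-\mu
\le\E\,\frac{8\kappa^2u\,h^TRh+8(V^Th)^2-a\mu}{A}.
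\end{equation}
The weight $1/A$ is even in each $g_j$ and decreasing in $g_j^2$. By
Chebyshev's association inequality,
\[
\E\frac{(V^Th)^2}{A}=\bar u\sum_j\lambda_jh_j^2\,\E\frac{g_j^2}{A}
\le\bar u\norm h^2\,\E\frac1A .
\]
Also $h^TRh\le\norm h^2$. With $a_0\dfn4(\kappa^2u+\bar u)$, the right side
of~\eqref{eq:rest} is therefore at most
\begin{equation}\label{eq:cross}
\mu\,\E\frac{a_0-a}{a+\mu}\le\frac{\mu a_0}{a_0+\mu}\,\E\frac{a_0-a}{a}.
\end{equation}
This inequality holds pointwise, since $a_0-a$ and
$\frac a{a+\mu}-\frac{a_0}{a_0+\mu}$ have opposite signs.

It remains to show that $a_0\,\E(1/a)\le1$. Because $\lambda_j^2\le1$, we
have $1+2t\lambda_j^2\ge(1+2t)^{\lambda_j^2}$ for $t\ge0$. Hence
\[
\E N^{-2}=\int_0^\infty\prod_j(1+2t\lambda_j^2)^{-1/2}\,dt
\le\int_0^\infty(1+2t)^{-s/2}\,dt=\frac1{s-2}.
\]
Consequently,
\[
a_0\,\E\frac1a=\Bigl(\sqrt\Gamma+\frac1{\sqrt\Gamma}\Bigr)\E\frac1N
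\le\Bigl(\frac{\Gamma+2+1/\Gamma}{s-2}\Bigr)^{1/2}\le1,
\]
since $1/\Gamma\le\pi/2<2$ and $s\ge\Gamma+6$. Thus~\eqref{eq:cross} is
nonpositive, and the proposition follows. \hfill$\square$

\end{document}
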